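# Safe Policy Learning under Regression Discontinuity Designs with Many Small Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to revise the cutoffs of a regression discontinuity design safely when no single group is large enough to analyze. There are $Q$ groups with about $m$ units each, and $n=mQ$. We assume binary outcomes, Poisson sampling from known score densities, Lipschitz and nondegenerate observed mean curves and densities, and a given bound on extrapolation. The curves may otherwise differ arbitrarily across groups. We construct group-specific cutoffs that, with prescribed probability and in finite samples, do not lower overall welfare. For every configuration of curves, their expected worst-case gain is within

$$C\left(\frac{\min\{Q,\ e^{Cm^{1/3}}\log Q\}}{n}\right)^{1/3}$$

of the gain of the best procedure that treats the groups symmetrically, even one tuned to the true curves. For uniform scores and a linear extrapolation bound, we prove a lower bound of the same form with different constants. With bounded group sizes, the minimax regret is then exactly of order $(\log Q/n)^{1/3}$. The procedure is not computationally efficient.

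## 1 Introduction

Many programs assign treatment by comparing a score with a locally chosen cutoff. Zhang, Ben-Michael and Imai (2022), henceforth ZBI, showed how data from such a regression discontinuity (RD) design can be used to choose better cutoffs. They bound the unobserved outcomes by extrapolating from the existing cutoffs, and then maximize the worst-case gain over the status quo. Their guarantees hold the number of groups $Q$ fixed and require consistent boundary estimates for every group.

When cutoffs are set by schools or municipalities, the groups are numerous and each has few units near its cutoff. Consistent estimation within a group is then impossible. One can pool the groups and move all cutoffs together, which gives up targeting. Or one can analyze each group alone and accept an error of order $(Q/n)^{1/3}$, which does not vanish. ZBI remark that the factor $Q$ in their bound need not be intrinsic. This raises two questions. What is the best that can be done safely with many small groups? And what do the additional cutoffs cost?

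We answer both in the model of Section 2, which has binary outcomes, Poisson sampling, known score densities and Lipschitz observed curves. We do not assume that the groups are similar or that their curves follow a random-effects model. The results are as follows.

1. One procedure is safe in finite samples and, for every configuration of curves, nearly matches every procedure that treats the groups symmetrically (Theorems 1 and 2). The competitor need not be safe and may be designed with knowledge of the true curves.
2. At a fixed safety level, the regret is at most of order $(Q_{\rm eff}/n)^{1/3}$, where $Q_{\rm eff}=\min\{Q,e^{Cm^{1/3}}\log Q\}$. For uniform scores and a linear extrapolation bound, only the constants can be improved (Theorem 3).

Thus, with bounded group sizes, $Q$ heterogeneous cutoffs cost a factor of $(\log Q)^{1/3}$ over the rate $n^{-1/3}$ for a single cutoff. The rate remains $n^{-1/3+o(1)}$ when $m=o(\log^3Q)$. It becomes the group-by-group rate once $m$ exceeds a constant multiple of $\log^3Q$.

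The logarithm comes from the RD design. Extrapolation starts from the value of a curve at the cutoff, and this value is a sum of increments over about $\log Q$ bandwidths. Across groups, each increment can be correlated with a different frequency of the rest of the curve. The best rule exploits all of these correlations, so all of them must be learned.

**Related Work.** We use the worst-case criterion of ZBI, which builds on Ben-Michael et al. (2021) and relaxes the constant-bias assumption of Cattaneo et al. (2021). Bertanha (2020) estimates average effects from many thresholds. Yata (2021) derives minimax-regret choices between two policies under partial identification. Kitagawa and Tetenov (2018) and Athey and Wager (2021) bound regret over policy classes of controlled complexity. We place no complexity restriction on the rules that map a group's data to its cutoff.

Our benchmark comes from the compound decision theory of Robbins (1951), and our estimator uses a point-process version of the formula of Robbins (1956). Rates for unrestricted empirical Bayes rules are known when each group has a scalar or finite-dimensional parameter (Jiang and Zhang, 2009; Saha and Guntuboyina, 2020). The closest work on welfare is Chen et al. (2025), who optimize compound selection decisions for scalar parameters over a prespecified class of rules. Here each group has an unknown curve, and welfare depends on its boundary value. We know of no earlier regret rates for this problem.

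Hannan and Robbins (1955), Greenshtein and Ritov (2009) and Han and Niles-Weed (2024) compare separable and permutation-equivariant oracles. We need a version with explicit dependence on $m$, and its first step adapts a swapping argument of Greenshtein and Ritov. Checking a proposed policy on held-out data follows Thomas et al. (2015). We also use estimation by pairwise tests (Birgé, 2006) and the influence function of Catoni (2012).

**Organization of the paper.** Section 2 describes the model and Section 3 the benchmarks. Section 4 constructs the procedure, and Section 5 states its guarantees and the lower bound. Section 6 discusses limitations. The appendix contains all proofs.

## 2 Problem setup and notation

### 2.1 The RD design with many groups

There are $Q\ge2$ groups, each with its own existing cutoff. We measure the score $r$ from that cutoff and rescale so that revisions are considered within $[-1,1]$. The status quo treats a unit when $r\ge0$.

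Let $\mu_g(w,r)$ be the mean potential outcome in group $g$ under treatment $w$. The observed mean curve is $\mu_g(r)=\mu_g(\mathbf 1\{r\ge0\},r)$. These curves are fixed and unknown. The numbers $m\ge1$, $L\ge1$ and $\eta\in(0,1/4]$ are known, and $n=mQ$.

**Assumption 1 (Sampling).** The groups are independent. The scores in group $g$ form a Poisson process on $[-1,1)$ with intensity $mf_g(r)$. Given the scores, the outcomes are independent Bernoulli variables with means $\mu_g(r)$. Each $f_g$ is known up to a group-specific constant factor.

We write $Z_g$ for the set of score–outcome pairs in group $g$. The assumption requires the score density within a group to be known, but not the expected size of the group.

**Assumption 2 (Observed curves).** For every $g$, $\eta\le f_g\le1/\eta$ and $\eta\le\mu_g\le1-\eta$. Both functions are $L$-Lipschitz on $[-1,0)$ and on $[0,1)$.

Throughout, $c$ and $C$ denote positive constants that depend only on $(\eta,L)$ and may change from line to line.

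### 2.2 Policies and extrapolation

A policy $s\in[-1,1]^Q$ treats a unit in group $g$ when $r\ge s_g$. The status quo is $s=0$, and welfare is

$$V(s)=\frac1Q\sum_{g=1}^Q\int\mu_g(\mathbf 1\{r\ge s_g\},r)f_g(r)\,dr .$$

Let $\mu_g^{\rm opp}(r)$ equal $\mu_g(0+)$ for $r<0$ and $\mu_g(0-)$ for $r\ge0$.

**Assumption 3 (Extrapolation bound).** For given measurable functions $t_g$ with $|t_g|\le L$,

$$\mu_g(\mathbf 1\{r<0\},r)\ \ge\ \mu_g^{\rm opp}(r)+t_g(r).$$

If the potential-outcome curves are $\lambda$-Lipschitz with $\lambda\le L$, one may take $t_g(r)=-\lambda|r|$. The Lipschitz difference restriction of ZBI also gives a bound of this form. There, $t_g(r)$ is the observed change in a reference group's curve over the same scores, minus $\lambda|r|$.

**Remark 1.** The functions $t_g$ may be estimated from an independent reference sample, in which case the results below apply conditionally on that sample. The probability that the estimated bounds are invalid is added to the safety level. A uniform error $\epsilon$ in $t_g$ changes each worst-case gain below by at most $\epsilon/\eta$.

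## 3 Safe policy learning as a compound decision problem

### 3.1 Worst-case gain

Let $I(s)=[s,0)$ for $s<0$ and $I(s)=[0,s)$ for $s\ge0$. Define

$$b_g(r)=\mu_g^{\rm opp}(r)+t_g(r)-\mu_g(r),\qquad W_g(s)=\int_{I(s)}b_gf_g,\qquad W(s)=\frac1Q\sum_gW_g(s_g).$$

Assumption 3 gives

$$V(s)-V(0)\ge W(s).\tag{1}$$

We call $W$ the worst-case gain. It is the analogue of the criterion that ZBI maximize. Each $W_g$ is bounded by $C$ and is $C$-Lipschitz.

### 3.2 Benchmarks

The population maximin value is $W^{\rm pop}=Q^{-1}\sum_g\max_sW_g(s)$. It cannot be approached uniformly when groups are small: every procedure can fall short of it by $cm^{-1/3}$ (Appendix A.6). We therefore compare with what procedures can achieve.

A *procedure* is a possibly randomized map $\hat s$ from $(Z_1,\dots,Z_Q)$ to policies. It is *anonymous* if permuting the data sets permutes its output in the same way, in distribution. It is *separable* if $\hat s_g=\delta(Z_g)$ for a single rule $\delta$. Define

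$$W^{\rm an}=\sup_{\hat s\ \text{anonymous}}\mathbb E\,W(\hat s),\qquad W^{\rm sep}=\sup_\delta\frac1Q\sum_g\mathbb E\,W_g(\delta(Z_g)).$$

Both suprema are taken at the true curves. In effect, the anonymous oracle knows the list of triples $(\mu_g,f_g,t_g)$ and lacks only their matching to the data sets. It can use any common shift of the cutoffs, and any bandwidth, shrinkage or clustering method applied symmetrically to the groups.

Clearly $0\le W^{\rm sep}\le W^{\rm an}\le W^{\rm pop}$. The first two benchmarks are close when groups are small.

**Proposition 1 (Separable rules nearly suffice).** Under Assumptions 1 and 2,

$$W^{\rm an}-W^{\rm sep}\le e^{Cm^{1/3}}\sqrt{\log Q/Q}.$$

## 4 Learning cutoffs from data

Fix a safety level $\alpha\in(0,1)$ and put $h=\{\log(2/\alpha)/n\}^{1/3}$. If $h>1$, keep the status quo. Otherwise, split the data in two ways.

- Assign each group to one of two folds by an independent fair coin.
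- Place each observation independently in an audit sample, with probability $\pi(r)=1/2$ if $|r|\le h$ and $\pi(r)=h/2$ otherwise.

Let $Z_g^{\rm aud}$ be the audit sample of group $g$ and $Z_g^\circ$ its remaining data. These are independent Poisson processes. For each fold $F$, we propose cutoffs $(\check s_g)_{g\in F}$ without using the audit sample of $F$, and then audit them. Maximizations over $s$ use a finite grid of mesh at most $1/n$.

### 4.1 Auditing a proposal

Let $O_h(s)=[0,h)$ for $s<0$ and $O_h(s)=[-h,0)$ for $s\ge0$. Set

$$k_{g,s,h}(r,y)=\{t_g(r)-y\}\mathbf 1\{r\in I(s)\}+\frac{y\,\mathbf 1\{r\in O_h(s)\}}h\int_{I(s)}\frac{f_g(r')}{f_g(r)}\,dr',$$

$$\widehat W_F=\frac1n\sum_{g\in F}\ \sum_{(r,y)\in Z_g^{\rm aud}}\frac{k_{g,\check s_g,h}(r,y)}{\pi(r)}.$$

The final policy $\hat s$ adopts the proposal on $F$ if $\widehat W_F>C_0h$, where $C_0=C_0(\eta,L)$ is given in Appendix A.4. Otherwise it keeps the status quo on $F$.

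### 4.2 The group-by-group proposal

The first proposal lets $\check s_g$ maximize

$$\frac1m\sum_{(r,y)\in Z_g^\circ}\frac{k_{g,s,m^{-1/3}}(r,y)}{1-\pi(r)}.\tag{2}$$

This proposal is suitable for large groups.

### 4.3 The pooled proposal

Let $P_0$ be the law of a Poisson process with constant intensity $m$ on $\mathbb X=[-1,1)\times\{0,1\}$. Let $p_g$ be the density of $Z_g$ with respect to $P_0$. For a set of groups $F$, define

$$B_F(r,z)=\frac1Q\sum_{g\in F}f_g(r)b_g(r)p_g(z).$$

This function determines the value of every separable rule:

$$\frac1Q\sum_{g\in F}\mathbb E\,W_g(\delta(Z_g))=\int\!\!\int_{I(\delta(z))}B_F(r,z)\,dr\,dP_0(z).\tag{3}$$

The argument $z$ is an entire data set, and no individual $b_g$ or $p_g$ can be estimated consistently when $m$ is bounded. Even so, $B_F$ can be estimated at a one-dimensional rate.

**Proposition 2 (Estimating the value of all rules).** Under Assumptions 1 and 2, for every fixed $F$ there is an estimator $\widehat B_F$, based on $(Z_g)_{g\in F}$, such that for every $r$,

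$$\mathbb E\int|\widehat B_F(r,z)-B_F(r,z)|\,dP_0(z)\le e^{Cm^{1/3}}\left(\frac{\log Q}Q\right)^{1/3}.$$

The estimator is constructed in Appendix A.2. It expands $b_g$ over bandwidths and $p_g$ over histogram resolutions, and estimates each pair of scales separately.

The pooled proposal for fold $F$ is $\check s_g=\hat\delta_F(Z_g^\circ)$, where $\hat\delta_F(z)$ maximizes $\int_{I(s)}\widehat B_{F^c}(r,z)\,dr$. The estimator $\widehat B_{F^c}$ uses the complete data of the other fold.

Our procedure uses the group-by-group proposal when the first term of the minimum in (4) below is the smaller one. Otherwise it uses the pooled proposal.

## 5 Theoretical guarantees

### 5.1 Performance relative to the status quo

**Theorem 1 (Finite-sample safety).** Under Assumptions 1–3, for all $m\ge1$, $Q\ge2$ and $\alpha\in(0,1)$,

$$\mathbb P\{V(\hat s)\ge V(0)\}\ge1-\alpha .$$

The guarantee concerns overall welfare and has no error term.

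### 5.2 Performance relative to the oracle

**Theorem 2 (Regret bound).** Under Assumptions 1–3, for all $m\ge1$, $Q\ge2$, $\alpha\in(0,1)$ and every configuration of curves,

$$W^{\rm an}-\mathbb E\,W(\hat s)\le C\left(\frac{\min\{Q+\log(1/\alpha),\ e^{Cm^{1/3}}\log(Q/\alpha)\}}n\right)^{1/3}.\tag{4}$$

**Theorem 3 (Lower bound).** Let $f_g\equiv1$ and $t_g(r)=-\lambda|r|$ for some $\lambda\in[0,L]$. For all $m\ge1$, $Q\ge2$ and every procedure $\hat s$, whether or not it is safe or anonymous, there are curves satisfying Assumptions 1–3 for which

$$W^{\rm sep}-\mathbb E\,W(\hat s)\ge c\left(\frac{\min\{Q,\ e^{cm^{1/3}}\log Q\}}n\right)^{1/3}.$$

Fix $\alpha$ and consider the design of Theorem 3. The two theorems give the following minimax regret among safe procedures, relative to either $W^{\rm an}$ or $W^{\rm sep}$.

| Group size | Order of minimax regret |
|---|---|
| $m$ bounded | $(\log Q/n)^{1/3}$ |
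| $m=o(\log^3Q)$ | $n^{-1/3+o(1)}$ |
| $m\ge C\log^3Q$ | $(Q/n)^{1/3}$ |

Because the lower bound also covers unsafe procedures, requiring safety changes none of these rates.

**Remark 2 (Observed strata).** Suppose the groups belong to $S$ known strata, such as schools within regions that have different cutoffs or different bounds $t_g$. Run the procedure in each stratum at level $\alpha/S$, keeping the status quo in strata of size one. By Theorem 2 and Jensen's inequality, its regret is at most $C\{Se^{Cm^{1/3}}\log(Q/\alpha)/n\}^{1/3}$. Here the comparison is with all procedures that are anonymous within strata.

## 6 Concluding remarks

Safe and nearly optimal group-specific cutoffs do not require consistent estimates for any group. It is enough to learn how the data of a group predict the gain from moving its cutoff. For small groups, this can be done almost as fast as estimating one pooled RD effect.

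The results have several limitations. The pooled estimator searches over large finite nets, so it establishes what is statistically possible without giving a practical algorithm. The audit is simple, however, and keeps its guarantee for any proposal independent of the audit sample. The constants in the two exponents do not match. We also assume binary outcomes, Poisson sampling and known score densities. Finally, as in ZBI, the extrapolation bound is an assumption that the data do not verify.

## References

- Athey, S. and Wager, S. (2021). Policy learning with observational data. *Econometrica* 89.
- Ben-Michael, E., Greiner, D. J., Imai, K. and Jiang, Z. (2021). Safe policy learning through extrapolation: Application to pre-trial risk assessment. arXiv:2109.11679.
- Bertanha, M. (2020). Regression discontinuity design with many thresholds. *J. Econometrics* 218.
- Birgé, L. (2006). Model selection via testing. *Ann. Inst. H. Poincaré Probab. Statist.* 42.
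- Catoni, O. (2012). Challenging the empirical mean and empirical variance. *Ann. Inst. H. Poincaré Probab. Statist.* 48.
- Cattaneo, M., Keele, L., Titiunik, R. and Vazquez-Bare, G. (2021). Extrapolating treatment effects in multi-cutoff regression discontinuity designs. *JASA* 116.
- Chen, J., Lei, L., Sudijono, T., Sun, L. and Xie, T. (2025). Compound selection decisions: An almost SURE approach. arXiv:2511.11862.
- Davis, B. (1970). On the integrability of the martingale square function. *Israel J. Math.* 8.
- Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes Monogr. Ser.* 57.
- Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
- Hannan, J. and Robbins, H. (1955). Asymptotic solutions of the compound decision problem for two completely specified distributions. *Ann. Math. Statist.* 26.
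- Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37.
- Kitagawa, T. and Tetenov, A. (2018). Who should be treated? *Econometrica* 86.
- Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp.*
- Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp.*
- Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities. *Ann. Statist.* 48.
- Thomas, P., Theocharous, G. and Ghavamzadeh, M. (2015). High confidence policy improvement. *ICML*.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
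- Yata, K. (2021). Optimal decision rules under partial identification. arXiv:2111.04926.
- Zhang, Y., Ben-Michael, E. and Imai, K. (2022). Safe policy learning under regression discontinuity designs with multiple cutoffs. arXiv:2208.13323, version of November 2026.

## Appendix A: Proofs and derivations

Put $d=\lceil m^{1/3}\rceil$. The symbol $\mathsf K$ denotes a factor of the form $e^{Cd}$ and may change from line to line. It absorbs fixed powers of $m$. We write $\mathcal N(\delta,\cdot)$ for covering numbers and use four standard facts.

- **Mecke's formula** (Last and Penrose, 2017). For a Poisson process $Z$ with diffuse intensity $\Lambda$, $\mathbb E\sum_{x\in Z}G(x,Z\setminus x)=\int\mathbb E\,G(x,Z)\,\Lambda(dx)$.
- **Bernstein's inequality.** If $|k|\le b$ and $\int k^2d\Lambda\le v$, then $\sum_{x\in Z}k(x)$ has variance at most $v$. It exceeds its mean by more than $\sqrt{2vt}+bt/3$ with probability at most $e^{-t}$.
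- **Davis's inequality** (Davis, 1970). A martingale with initial value $\Delta_0$ and increments $\Delta_1,\dots,\Delta_J$ satisfies $\mathbb E|\sum_j\Delta_j|\le C\,\mathbb E(\sum_j\Delta_j^2)^{1/2}$.
- **Maurey's lemma** (Pisier, 1981). If a subset of a Hilbert space has norms at most $R$, each point of its convex hull is within $R/\sqrt k$ of an average of $k$ of its elements.

### A.1 Definitions and lemmas for the likelihoods

The space $\mathbb X$ consists of four unit segments, indexed by the side of the cutoff and the outcome. The process $Z_g$ has intensity $\Lambda_g=m\gamma_g$, where $\gamma_g(r,1)=f_g\mu_g$ and $\gamma_g(r,0)=f_g(1-\mu_g)$. Each $\gamma_g$ belongs to the class $\mathcal G$ of functions with values in $[\eta^2,1/\eta]$ that are $(2L/\eta)$-Lipschitz on each segment.

The process with intensity $m\gamma$ has $P_0$-density $p_\gamma(z)=e^{m\int(1-\gamma)}\prod_{x\in z}\gamma(x)$. Consequently,

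$$\int\frac{p_\gamma p_{\gamma'}}{p_{\gamma''}}\,dP_0=\exp\left\{m\int\frac{(\gamma-\gamma'')(\gamma'-\gamma'')}{\gamma''}\right\}.\tag{5}$$

**Bins.** For $j\ge0$, divide each segment into $d2^j$ equal *level-$j$ bins*. Let $E_j$ be conditional expectation under $P_0$ given the counts in these bins. Then $E_jp_\gamma=p_{\gamma^{(j)}}$, where $\gamma^{(j)}$ averages $\gamma$ over each bin. Put $D_0=E_0$ and $D_j=E_j-E_{j-1}$ for $j\ge1$.

**Cells.** On each level-0 bin, replace $\gamma\in\mathcal G$ by its value at the left endpoint, rounded up to a multiple of $1/d$. Adjacent rounded values on a segment differ by at most $C/d$. Hence only $N_0\le(Cd\,C^d)^4\le\mathsf K$ step functions $\gamma_a$ arise. We call the set of functions that round to $\gamma_a$ *cell $a$*.

In cell $a$, the function $u=\gamma/\gamma_a-1$ satisfies $|u|\le C/d$ and is $C$-Lipschitz on each level-0 bin.

**Envelope.** With $|z|$ the number of points in $z$, define

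$$\bar p(z)=(1+|z|)\sup\{p_\gamma(z),\ p_{\gamma^{(j)}}(z),\ p_{\gamma_a}(z):\ \gamma\in\mathcal G,\ j\ge0,\ a\le N_0\}.$$

The supremum is measurable by separability, and $\bar p\ge1$ because $1\in\mathcal G$. Let $\mathcal H$ be the Hilbert space with norm $\|\xi\|_{\mathcal H}^2=\int\xi^2/\bar p\,dP_0$.

**Lemma 1.** We have $\int\bar p\,dP_0\le\mathsf K$. Hence $\|\xi\|_{L_1(P_0)}\le\mathsf K\|\xi\|_{\mathcal H}$.

*Proof.* Fix a cell $a$. Let $Z$ have intensity $m\gamma_a$, and let $\widetilde Z=Z-m\gamma_a$ be the compensated process. For $\gamma$ in the cell, or any of its bin averages, put $u=\gamma/\gamma_a-1$. Since $\log(1+u)\le u$,

$$\log(p_\gamma/p_{\gamma_a})(Z)\le\int u\,d\widetilde Z.$$

On each level-0 bin, the supremum and total variation of $u$ are at most $C/d$. Integration by parts bounds the contribution of the bin by $(C/d)\widetilde Z^*$. Here $\widetilde Z^*$ is the largest absolute compensated count of an initial interval of the bin.

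The mean count in a bin is at most $Cm/d\le Cd^2$. Doob's inequality and the Poisson moment generating function therefore give $\mathbb E\exp\{(2C/d)\widetilde Z^*\}\le C'$. The $4d$ bins are independent, so the supremum of the likelihood ratios over the cell has second moment at most $\mathsf K$.

Apply Cauchy–Schwarz with $\mathbb E(1+|Z|)^2\le Cm^2$, and sum over cells. The second claim follows from the first by Cauchy–Schwarz. ∎

The next lemma concerns orthogonal Euclidean spaces $H_0,\dots,H_j$. For $u=(u_0,\dots,u_j)$ in their direct sum, define

$$\mathrm e(u)=\bigoplus_{\mathbf k\in\mathbb N_0^{j+1}}\ \bigotimes_{\ell=0}^j\frac{u_\ell^{\otimes k_\ell}}{\sqrt{k_\ell!}}.$$

Then $\langle\mathrm e(u),\mathrm e(u')\rangle=e^{\langle u,u'\rangle}$.

**Lemma 2.** Let $D\ge1$ be an integer and $0\le i\le j$. Suppose that $\dim H_\ell\le D2^\ell$, and let $U$ be a Euclidean space with $\dim U\le D2^i$. Let $\mathcal A$ be the convex hull of

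$$\{\mathrm e(u)\otimes w:\ \|u_\ell\|^2\le D4^{-\ell}\text{ for all }\ell,\ \ w\in U,\ \|w\|\le1\}.$$

Then $\log\mathcal N(\delta,\mathcal A)\le e^{CD}2^{(j+2i)/3}\delta^{-3/4}$ for all $\delta>0$.

*Proof.* Fix $\mathbf k$ and put

$$|\mathbf k|=\sum_\ell k_\ell,\qquad\sigma=\sum_\ell\ell k_\ell,\qquad A=\prod_\ell\frac{D^{k_\ell}}{k_\ell!},\qquad\Gamma=\prod_\ell\binom{D+k_\ell-1}{k_\ell}.$$

The projection $\mathcal A_{\mathbf k}$ of $\mathcal A$ onto block $\mathbf k$ has radius at most $R=2^{-\sigma}A^{1/2}$. Suppose $x=R/\delta>1$. We bound its entropy in two ways.

First, it lies in a product of symmetric tensor spaces of dimension at most $D2^{i+\sigma}\Gamma$. A volume comparison gives

$$\log\mathcal N(\delta,\mathcal A_{\mathbf k})\le D2^{i+\sigma}\Gamma\log(3x).$$

Second, its generators are parametrized by a product of unit balls of total dimension at most $3D2^j$. The parametrization is $R(|\mathbf k|+1)$-Lipschitz in the maximum of the norms. Covering the generators at radius $\delta/2$ and applying Maurey's lemma gives

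$$\log\mathcal N(\delta,\mathcal A_{\mathbf k})\le\lceil4x^2\rceil\,3D2^j\log\{6(|\mathbf k|+1)x\}.$$

Take the geometric mean of these bounds with weights $2/3$ and $1/3$. Since $\log\{6(|\mathbf k|+1)x\}\le C2^{|\mathbf k|}x^{1/12}$, we obtain

$$\log\mathcal N(\delta,\mathcal A_{\mathbf k})\le CD\,2^{(j+2i)/3}G_{\mathbf k}\,\delta^{-3/4},\qquad G_{\mathbf k}=2^{|\mathbf k|-\sigma/12}\,\Gamma A^{3/8}.$$

This also holds when $x\le1$, because one ball then suffices.

We claim that $S=\sum_{\mathbf k}G_{\mathbf k}^{4/7}\le e^{CD}$. The sum factors as $\prod_\ell S_\ell$, where $z_\ell=2^{1-\ell/12}$ and

$$S_\ell=\sum_{k\ge0}\left\{z_\ell^k\binom{D+k-1}k\left(\frac{D^k}{k!}\right)^{3/8}\right\}^{4/7}.$$

For $0<p<1$ and $y>0$, generating functions give $\binom{D+k-1}k\le p^{-k}(1-p)^{-D}$ and $D^k/k!\le y^{-k}e^{Dy}$. If $z_\ell\le1/8$, take $p=y=z_\ell^{1/3}$ to obtain $S_\ell\le\exp(CDz_\ell^{2/7})$. For the at most 48 other values of $\ell$, take $p=1/2$ and $y=2^8$ to obtain $S_\ell\le e^{CD}$. Since $\sum_\ell z_\ell^{2/7}<\infty$, the claim follows.

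Finally, cover block $\mathbf k$ at radius $\delta G_{\mathbf k}^{4/7}/S$. These radii sum to $\delta$. The entropies sum to at most $CD2^{(j+2i)/3}S^{7/4}\delta^{-3/4}$. All but finitely many blocks need only one ball, which by symmetry can be centered at zero. The product of these nets is the required cover. ∎

**Lemma 3.** There are symmetric convex sets $\mathcal C_{ji}\subset\{\xi\in\mathcal H:D_j\xi=\xi\}$, for $0\le i\le j$, that depend only on $(m,\eta,L)$ and have the following properties.

(a) Each has radius at most $\mathsf K$, and $\log\mathcal N(\delta,\mathcal C_{ji})\le\mathsf K2^{(j+2i)/3}\delta^{-3/4}$, with centers in the set.

(b) For each $\gamma\in\mathcal G$ there are numbers $e_i(\gamma)\ge0$ with $\sum_ie_i(\gamma)^2\le1$ such that, for all $j$,

$$D_jp_\gamma\in\sum_{i\le j}2^{-j}e_i(\gamma)\,\mathcal C_{ji}.$$

*Proof.* Fix a cell $a$ and work in $L_2(m\gamma_a)$. Let $H_0$ be the level-0 step functions. Let $H_\ell$ be the level-$\ell$ step functions orthogonal to those of level $\ell-1$. Write $\Pi_\ell$ for the projections and $u_\ell=\Pi_\ell u$, where $u=\gamma/\gamma_a-1$.

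We have $\|u_\ell\|^2\le Cm(d2^\ell)^{-2}$. The conditions of Lemma 2 therefore hold with an integer $D\le Cd$. Also, $\gamma^{(j)}=\gamma_a(1+u_{\le j})$.

*Step 1: a contraction.* Let $j\ge1$. For $\gamma,\gamma'$ in the cell, put $x=\langle u_j,u_j'\rangle$ and $y=\langle u_{<j},u'_{<j}\rangle$. By (5),

$$\int\frac{D_jp_\gamma\,D_jp_{\gamma'}}{p_{\gamma_a}}\,dP_0=e^y(e^x-1),\qquad\langle\mathrm e(u_{\le j})\otimes u_j,\ \mathrm e(u'_{\le j})\otimes u_j'\rangle=e^yxe^x.$$

The function $xe^x-e^x+1$ has nonnegative Taylor coefficients. Thus the second kernel minus the first is positive semidefinite. It follows that

$$\mathrm e(u_{\le j})\otimes u_j\mapsto D_jp_\gamma$$

extends to a linear contraction $\mathcal I_{aj}$ into $L_2(dP_0/p_{\gamma_a})$. We set it to zero on the orthogonal complement of the span of these vectors. Since $\bar p\ge p_{\gamma_a}$, it is also a contraction into $\mathcal H$. Every $\xi$ in its range satisfies $D_j\xi=\xi$.

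For $j=0$, fix a unit vector $w_{00}$ in $U_{00}=H_0$. By (5), the map $\mathrm e(u_0)\otimes w_{00}\mapsto D_0p_\gamma$ likewise extends to a contraction $\mathcal I_{a0}$.

*Step 2: decomposing the last factor.* Let $v$ be the derivative of $u$ within the level-0 bins, so that $\|v\|^2\le Cm$. Put $v_i=\Pi_iv$. Let $\mathsf A$ denote integration from the left endpoint of each level-0 bin. For $j\ge1$,

$$u_j=\sum_{i\le j}w_{ji},\qquad w_{ji}=\Pi_j\mathsf Av_i\ \ (i<j),\qquad w_{jj}=\Pi_j\mathsf A\sum_{i\ge j}v_i.$$

The vector $w_{ji}$ lies in a fixed space $U_{ji}$ of dimension at most $D2^i$. This space is $\Pi_j\mathsf AH_i$ if $i<j$ and $H_j$ if $i=j$.

Poincaré's inequality on the level-$(j-1)$ bins gives $\|\Pi_j\mathsf A\|\le2^{1-j}/d$. For $i\ge1$, the function $\mathsf Av_i$ vanishes at the endpoints of the level-$(i-1)$ bins, so $\|\mathsf Av_i\|\le2^{1-i}\|v_i\|/d$. Hence $\|w_{ji}\|\le2^{-j}\tilde e_i$, where

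$$\tilde e_i=\mathbf 1\{i=0\}+\frac2d\sum_{i'\ge i}2^{i-i'}\|v_{i'}\|.$$

By Young's convolution inequality, $\sum_i\tilde e_i^2\le C(1+m/d^2)\le C_1d$.

*Step 3: combining cells.* Put $e_i=\tilde e_i/\sqrt{C_1d}$. For each cell, take the image under $\mathcal I_{aj}$ of the set in Lemma 2 with $U=U_{ji}$. Let $\mathcal C_{ji}$ be $\sqrt{C_1d}$ times the convex hull of these images. Steps 1 and 2 give (b).

The hull is contained in the Minkowski sum of the $N_0\le\mathsf K$ images. Covering each image by Lemma 2 gives the entropy bound in (a). Moving the centers into the set costs a factor of two in the radius of the cover. The bound on the radius of $\mathcal C_{ji}$ follows from $\|\mathrm e(u)\|\le e^D$. ∎

The final lemma combines Birgé's construction with Catoni's influence function.

**Lemma 4.** Let $T$ belong to a Hilbert space. Suppose that for each unit vector $\phi$ we observe independent variables $S_1(\phi),\dots,S_Q(\phi)$, odd in $\phi$, such that

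$$\frac1Q\sum_g\mathbb ES_g(\phi)=\langle\phi,T\rangle,\qquad\mathbb ES_g(\phi)^2\le v.$$

Let $\Xi$ be a finite set with weights $\Delta(\xi)\ge1$ satisfying $\sum_\xi e^{-\Delta(\xi)}\le1$. Then there is an estimator $\widehat T\in\Xi$ with

$$\mathbb E\|\widehat T-T\|^2\le C\min_{\xi\in\Xi}\{\|\xi-T\|^2+v\Delta(\xi)/Q\}.$$

*Proof.* Let $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$. This function is odd and satisfies $e^{\psi(x)}\le1+x+x^2/2$. For $\xi\ne\xi'$, put $\rho=\|\xi'-\xi\|$, $\phi=(\xi'-\xi)/\rho$ and $\kappa=\rho/(4v)$. Define the antisymmetric statistic

$$\Psi(\xi,\xi')=\sum_g\psi(\kappa S_g(\phi))-Q\kappa\langle\phi,(\xi+\xi')/2\rangle.$$

If $\|T-\xi\|\le\rho/4$, then

$$\mathbb Ee^{\Psi(\xi,\xi')}\le\exp(-Q\kappa\rho/4+Q\kappa^2v/2)=\exp\{-Q\rho^2/(32v)\}.$$

Say that $\xi'$ beats $\xi$ if $\Psi(\xi,\xi')\ge\Delta(\xi')-\Delta(\xi)$. Let $R(\xi)$ be the largest distance from $\xi$ to a point that beats it, or zero if there is none. Let $\widehat T$ minimize $R$.

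In each pair, at least one point beats the other. Hence $\|\widehat T-\xi\|\le R(\xi)$ for every $\xi$. For $x\ge4\|T-\xi\|$, Markov's inequality and a union bound give

$$\mathbb P\{R(\xi)>x\}\le\exp\{\Delta(\xi)-Qx^2/(32v)\}.$$

Integrating this tail bound proves the lemma. ∎

### A.2 Proof of Proposition 2

Fix $r$. Put $J=\lceil\frac13\log_2(Q/\log Q)\rceil$ and $\delta_*=2^{-J}J^{-1/2}$. Then

$$2^{-J}\le(\log Q/Q)^{1/3},\qquad2^J/Q\le C\delta_*^2.\tag{6}$$

*Step 1: expansion over two scales.* Let $N_\ell$ be the dyadic interval of length $2^{-\ell}$ that contains $r$. Define the known kernels

$$K_{g\ell}(r',y)=\frac{f_g(r)}{mf_g(r')}\left[\frac{t_g(r)}2+2^\ell y\Big(\mathbf 1\{r'\in O_{2^{-\ell}}(r)\}-\mathbf 1\{r'\in N_\ell\}\Big)\right].$$

By Assumption 2, $|\int K_{g\ell}\,d\Lambda_g-f_g(r)b_g(r)|\le C2^{-\ell}$. Put $k_{g\ell}=K_{g\ell}-K_{g,\ell-1}$, with $K_{g,-1}=0$, and $a_{g\ell}=\int k_{g\ell}\,d\Lambda_g$. Then

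$$|a_{g\ell}|\le C2^{-\ell},\qquad\int k_{g\ell}^2\,d\Lambda_g\le C2^\ell.$$

For $0\le j,\ell\le J$, let

$$T_{j\ell}=\frac1Q\sum_{g\in F}a_{g\ell}D_jp_g.$$

Coupling two Poisson processes gives $\|p_g-E_Jp_g\|_1\le2m\int|\gamma_g-\gamma_g^{(J)}|\le Cm2^{-J}$. Therefore

$$\Big\|B_F(r,\cdot)-\sum_{j,\ell}T_{j\ell}\Big\|_1\le Cm2^{-J}.\tag{7}$$

*Step 2: unbiased statistics.* For a unit vector $\xi\in\mathcal H$, put $\varphi=\xi/\bar p$. Set $S_g(\xi)=0$ for $g\notin F$, and otherwise

$$S_g(\xi)=\sum_{x\in Z_g}k_{g\ell}(x)\,(D_j\varphi)(Z_g\setminus x).$$

Mecke's formula and the self-adjointness of $D_j$ under $P_0$ give $Q^{-1}\sum_g\mathbb ES_g(\xi)=\langle\xi,T_{j\ell}\rangle_{\mathcal H}$.

The count $|z|$ is determined by the bin counts at every level. Jensen's inequality therefore gives, for every $j$,

$$\int(1+|z|)(E_j\varphi)^2p_g\,dP_0\le\int(1+|z|)\varphi^2E_jp_g\,dP_0\le\int\varphi^2\bar p\,dP_0=1.$$

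By Cauchy–Schwarz and Mecke's formula,

$$\mathbb ES_g(\xi)^2\le\int k_{g\ell}^2\,d\Lambda_g\cdot\mathbb E\big[(1+|Z_g|)(D_j\varphi)^2(Z_g)\big]\le C2^\ell.$$

Thus Lemma 4 applies to $T_{j\ell}$ with $v=C2^\ell$.

*Step 3: candidates.* Let $\bar e_i=Q^{-1}\sum_ge_i(\gamma_g)$, so that $\sum_i\bar e_i^2\le1$. By Lemma 3(b) and convexity,

$$T_{j\ell}=\sum_{i\le j}T_{ji\ell},\qquad T_{ji\ell}\in\beta_i\,2^{-j-\ell}J^{-1/2}\,\mathcal C_{ji}.$$

Here $\beta_i=1+\lfloor C\sqrt J\,\bar e_i\rfloor$. These unknown integers satisfy $\sum_{i\le J}\beta_i^2\le CJ$. Define

$$\nu=J-j-\ell+(j-i)/6,\qquad\delta_{ji\ell}=\delta_*2^{-(j-i)/6-|\nu|/11},$$

and note that $2^{-j-\ell}J^{-1/2}=\delta_*2^{\nu-(j-i)/6}$.

If $\nu<0$, approximate $T_{ji\ell}$ by zero. By Lemma 3(a), the error is at most $\mathsf K\beta_i\delta_{ji\ell}$.

If $\nu\ge0$, then for each positive integer $\beta\le1+C\sqrt J$ take a $\delta_{ji\ell}$-net of $\beta2^{-j-\ell}J^{-1/2}\mathcal C_{ji}$. Give each of its points the weight $\beta$ plus the logarithm of the size of the net. By Lemma 3(a), this weight is at most

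$$\mathsf K\beta\,2^{j-2(j-i)/3+9\nu/11}.$$

By (6), the weight multiplied by $2^\ell/Q$ is at most

$$\mathsf K\beta\,\delta_*^2\,2^{-(j-i)/2-2\nu/11}\le\mathsf K\beta\,\delta_{ji\ell}^2.$$

Let $\Xi$ consist of all sums of one such point for each $i$ with $\nu\ge0$. Add the weights, keeping the smallest total if a sum occurs more than once. The weight condition of Lemma 4 holds because $\sum_{\beta\ge1}e^{-\beta}<1$.

Let $\widehat T_{j\ell}$ be the estimator from that lemma, or zero if no $i$ has $\nu\ge0$. Comparing with the candidate that uses $\beta=\beta_i$ for each $i$ gives

$$\big(\mathbb E\|\widehat T_{j\ell}-T_{j\ell}\|_{\mathcal H}^2\big)^{1/2}\le\mathsf K\sum_{i\le j}\beta_i\delta_{ji\ell}.\tag{8}$$

*Step 4: summation.* Set $\widehat B_F(r,\cdot)=\sum_{j,\ell}\widehat T_{j\ell}$. The candidate sets do not depend on $r$, so this estimator is jointly measurable.

Put $\Delta_j=\sum_\ell(\widehat T_{j\ell}-T_{j\ell})$. For fixed $(j,i)$ we have $\sum_\ell2^{-|\nu|/11}\le C$. By (8) and the inequalities of Minkowski and Young,

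$$\sum_{j\le J}\mathbb E\|\Delta_j\|_{\mathcal H}^2\le\mathsf K\delta_*^2\sum_{j\le J}\Big(\sum_{i\le j}2^{-(j-i)/6}\beta_i\Big)^2\le\mathsf K\delta_*^2J=\mathsf K4^{-J}.$$

For every realization of the data, $D_j\Delta_j=\Delta_j$. As functions of $z$, the $\Delta_j$ are therefore martingale increments under $P_0$. Davis's inequality and Lemma 1 give

$$\Big\|\sum_j\Delta_j\Big\|_1\le C\int\Big(\sum_j\Delta_j^2\Big)^{1/2}dP_0\le\mathsf K\Big(\sum_j\|\Delta_j\|_{\mathcal H}^2\Big)^{1/2}.$$

Take expectations and combine with (6) and (7). ∎

### A.3 Proof of Proposition 1

Let $(G_1,\dots,G_Q)$ be a uniform random permutation of the groups, and put $X_i=Z_{G_i}$. For an anonymous procedure, $\mathbb EW(\hat s)=\mathbb EW_{G_1}(\hat s_1(X))$.

If $X_{-1}$ were redrawn from its conditional law given $X_1$ alone, then $\hat s_1$ would be a randomized separable rule. Its value would be at most $W^{\rm sep}$. Writing $\mathsf I$ for mutual information, Pinsker's inequality gives

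$$W^{\rm an}-W^{\rm sep}\le C\sqrt{\mathsf I(G_1;X_{-1}\mid X_1)}.\tag{9}$$

*Step 1: one cell.* Suppose first that there are $q$ groups, all in one cell. We show that $\mathsf I(G_1;X_{-1})\le\mathsf K/q$. This is immediate for $q\le2$.

Let $R_g$ be the law of $X_{-1}$ given $G_1=g$. Fix $g\ne g'$, and for $l\notin\{g,g'\}$ define

$$\zeta_l=\frac{p_l}{p_{g'}}(Z_{g'})\cdot\frac{p_g-p_{g'}}{p_l}(Z_l).$$

For any bounded symmetric function $\phi$ of $(Z_l)_{l\ne g}$, a change of measure gives $\mathbb E[\phi\zeta_l]=R_{g'}\phi-R_g\phi$. The $\zeta_l$ are orthogonal, and (5) gives $\mathbb E\zeta_l^2\le\mathsf K$. Averaging over $l$ and applying Cauchy–Schwarz yields

$$(R_{g'}\phi-R_g\phi)^2\le\frac{\mathsf K}{q-2}R_g\phi^2.$$

Both laws are exchangeable, so $\chi^2(R_{g'}\|R_g)\le\mathsf K/q$. The mutual information is at most the largest of these divergences.

*Step 2: all cells.* Let $A_i$ be the cell of group $G_i$, and put $A=(A_1,\dots,A_Q)$. Given $A$, the cells are independent and the groups are uniformly permuted within each. A cell of size $q$ contains $G_1$ with probability $q/Q$. Step 1 therefore gives

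$$\iota:=\mathsf I(G_1;X_{-1}\mid A)\le N_0\mathsf K/Q.$$

We have $X_1\perp X_{-1}\mid G_1$ and $G_1\perp A\mid A_1$. Hence

$$\mathsf I(G_1;X_{-1}\mid A_1,X_1)\le\mathsf I(G_1;X_{-1}\mid A_1)\le\iota.\tag{10}$$

The chain rule and data processing give

$$\mathsf I(A;X)\le\sum_i\{\mathsf I(A_i;X_i)+\mathsf I(X_i;X_{<i}\mid A)\}\le Q\,\mathsf I(A_1;X_1)+Q\iota.$$

Write $\mathsf H$ for entropy. The standard lower bound for a multinomial coefficient is $\mathsf H(A)\ge Q\mathsf H(A_1)-N_0\log(Q+1)$. Subadditivity of entropy now yields

$$Q\,\mathsf H(A_1\mid X)\ge\mathsf H(A\mid X)\ge Q\,\mathsf H(A_1\mid X_1)-N_0\log(Q+1)-Q\iota.$$

Thus $\mathsf I(A_1;X_{-1}\mid X_1)\le\iota+N_0\log(Q+1)/Q$. Adding (10) bounds the information in (9) by $\mathsf K\log Q/Q$. ∎

### A.4 Proof of Theorem 1

The claim is trivial if $h>1$. Otherwise, fix a fold $F$. Condition on the folds, the data of $F^c$, and $(Z_g^\circ)_{g\in F}$. The proposal on $F$ is then fixed. Its audit samples remain independent Poisson processes with intensities $\pi\Lambda_g$.

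Put $W_F=Q^{-1}\sum_{g\in F}W_g(\check s_g)$. The conditional mean of $\widehat W_F$ differs from $W_F$ only because each boundary value is replaced by an average over $O_h$. The bias is therefore at most $Ch$.

Each kernel satisfies $|k/\pi|\le C/h$ and $\int(k/\pi)^2\pi\,d\Lambda_g\le Cm/h$. Apply Bernstein's inequality with $t=\log(2/\alpha)=nh^3$. With probability at least $1-\alpha/2$,

$$\widehat W_F-W_F\le Ch+C\sqrt{\frac t{nh}}+\frac{Ct}{nh}\le C_0h,$$

which defines $C_0$. On this event, the proposal is adopted only if $W_F>0$. A union bound over the two folds, together with (1), proves the theorem. ∎

### A.5 Proof of Theorem 2

If $h>1$, the bound follows from $|W|\le C$. Assume $h\le1$.

*Cost of the audit.* The bias and variance bounds above give $\mathbb E|\widehat W_F-W_F|\le Ch$. The gain lost by rejecting a proposal is

$$W_F\mathbf 1\{\widehat W_F\le C_0h\}\le C_0h+|\widehat W_F-W_F|.$$

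Hence $\mathbb EW(\hat s)\ge\mathbb EW(\check s)-Ch$.

*Group-by-group proposal.* As an estimator of $W_g(s)$, (2) has bias at most $Cm^{-1/3}$. Its two boundary averages have standard deviation at most $Cm^{-1/3}$. By Doob's inequality, its remaining term has expected uniform error at most $Cm^{-1/2}$. Thus

$$\mathbb EW(\check s)\ge W^{\rm pop}-Cm^{-1/3}\ge W^{\rm an}-C(Q/n)^{1/3}.$$

Adding the cost of the audit gives the first bound in (4).

*Pooled proposal.* The difference $B_F(r,\cdot)-B_{F^c}(r,\cdot)$ is an average of the functions $f_g(r)b_g(r)p_g$ with independent random signs. Since $\|p_g\|_{\mathcal H}\le1$, Lemma 1 bounds its expected $L_1$ norm by $\mathsf KQ^{-1/2}$. Proposition 2 then gives

$$\mathbb E\int\|\widehat B_{F^c}(r,\cdot)-B_F(r,\cdot)\|_1\,dr\le\mathsf K(\log Q/Q)^{1/3}.$$

Given the folds, $\hat\delta_F$ is independent of the data in $F$. By (3), its value on $F$ falls short of that of any rule $\delta$ by at most twice the integral above, plus $C/n$ for the grid.

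Applying the rule to $Z_g^\circ$ in place of $Z_g$ costs at most $C\,\mathbb P(Z_g^{\rm aud}\ne\emptyset)\le Cmh$. Summing over the folds and using Proposition 1, we obtain

$$W^{\rm an}-\mathbb EW(\hat s)\le\mathsf K(\log Q/Q)^{1/3}+Cmh.$$

Since $Q=n/m$ and $\mathsf K$ absorbs powers of $m$, this is the second bound in (4). ∎

### A.6 Proof of Theorem 3

*Step 1: reduction.* We draw a hyperparameter $\omega$ and then draw the curves independently from a common law indexed by $\omega$. Given $\omega$, the other groups are independent of group $g$. Hence any decision $s_g^\sharp$ computed from $\omega$ and all the data satisfies

$$\mathbb E[W_g(s_g^\sharp)\mid\omega]\le\sup_\delta\mathbb E[W_g(\delta(Z_g))\mid\omega]\le\mathbb E[W^{\rm sep}\mid\omega].$$

It therefore suffices to find, for each $g$, such a decision that improves on $\hat s_g$ in expectation by the claimed amount.

Put $s_0=1/(16L)$. For $r<0$, let every group have

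$$\mu_g(r)=\tfrac12-\min\{\lambda|r|,\tfrac18\}-(s_0-|r|)_+.$$

For $r\ge0$, let $\mu_g=\frac12+u+v+\chi_\tau$. The three perturbations will be 1-Lipschitz and supported on $[0,\frac14]$, $[\frac14,\frac12]$ and $[\frac12,1]$, respectively. They will satisfy $|u|,|v|\le s_0$ and $0\le\chi_\tau\le\frac14$. Assumption 2 then holds. For Assumption 3, set each unobserved mean equal to the positive part of its lower bound.

Write $\theta=u(0)$ and $s_-=\max(-s,0)$. We have $b_g(r)\le0$ for $r\ge0$. For $r<0$,

$$b_g(r)=\theta+(s_0-|r|)_+-(\lambda|r|-\tfrac18)_+.$$

Consequently,

$$W_g(s)\le s_0^2/2+\theta s_-,\quad\text{with equality for }s\in[-2s_0,-s_0].\tag{11}$$

The perturbation $\chi_\tau$ encodes a type $\tau$, drawn uniformly from $\{1,\dots,M\}$. Divide $[\frac12,1]$ into $d$ equal intervals. On each, either place a tent of slope one or leave it flat. For $d\ge8$, the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives at least $2^{d/8}$ patterns that differ pairwise on at least $d/8$ intervals.

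The corresponding data laws have pairwise Hellinger affinity at most $\exp(-cm/d^2)\le e^{-c_1d}$. Choose $c_2=\min\{c_1,(\log2)/8\}$ and

$$M=\max\{1,\min(Q,\lfloor e^{c_2d}/2\rfloor)\}\ \ge\ \tfrac14\min\{Q,e^{c_2d}\}.$$

If $M\ge2$, then $d\ge8$, so enough patterns exist. By a union bound, the maximum likelihood decoder $\hat\tau$ based on the group's data in $[\frac12,1)$ is correct with probability at least $1/2$. The pair $(\tau,\hat\tau)$ is independent of $\omega$.

*Step 2: the bound $(M/n)^{1/3}$.* Let $\omega_1,\dots,\omega_M$ be independent random signs. Take $v=0$ and $u(r)=\omega_\tau(h_0-r)_+$, where $h_0=(c_0M/n)^{1/3}$ and $c_0$ is small.

The expected number of groups sharing the type of group $g$ is at most $2Q/M$. Flipping their sign contributes Kullback–Leibler divergence at most $Cmh_0^3$ per group. Conditioning on the types and applying Pinsker's inequality gives

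$$\mathbb E[\theta(\hat s_g)_-]\le Ch_0\sqrt{c_0}.$$

The decision $s_g^\sharp=-s_0(1+\mathbf 1\{\omega_{\hat\tau}=1\})$ has $\mathbb E[\theta(s_g^\sharp)_-]\ge s_0h_0/4$. By (11), the regret is at least $c(M/n)^{1/3}$ when $c_0$ is small enough. Giving each group its own sign, the same calculation proves the shortfall $cm^{-1/3}$ from $W^{\rm pop}$ stated in Section 3.2.

This proves the theorem if $Q$ is bounded or if $e^{c_2d/2}\ge\log Q$. From now on, $Q$ is large, $M\le\log^2Q$, and $m\le C(\log\log Q)^3$. It remains to prove the bound $c(M\log Q/n)^{1/3}$.

*Step 3: a construction on many scales.* With a new small constant $c_0$, put

$$\epsilon^3=\frac{c_0M\log Q}{m^2Q}.$$

Consider the integers $j$ for which $w_j=8^{-j}$ lies in $[\epsilon^{5/6},\epsilon^{4/5}]$. Their number $N$ is asymptotic to $\log Q/(90\log8)$. Put

$$h_j=\epsilon/w_j\le\epsilon^{1/6},\qquad\rho_j(r)=\min\{h_j,(2h_j-r)_+\}.$$

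The derivatives of the $\rho_j$ have disjoint supports.

Let $\phi$ on $[0,1]$ start at zero and have slopes $+1,-1,-1,+1,-1,+1,+1,-1$ on successive eighths. It ends at zero and is orthogonal to affine functions. Divide $[\frac14,\frac12]$ into intervals of length $w_j$. Let $\phi_{jk}$ be the copy of $\phi$ on the $k$th interval, scaled to keep slopes $\pm1$.

Coarser copies are affine on the support of each finer one. The $\phi_{jk}$ are therefore orthogonal, and $\|\phi_{jk}\|_2^2=\|\phi\|_2^2w_j^3$.

For each type $\tau$, the hyperparameter contains an array $\omega^\tau=(\omega^\tau_{jk})$ of independent random signs. Write $\phi_j=\sum_k\omega^\tau_{jk}\phi_{jk}$. A group of type $\tau$ draws its own independent signs $\sigma_j$ and has

$$u=\sum_j\sigma_j\rho_j,\qquad v(r)=\int_{1/4}^r\operatorname{sign}\Big(\sum_j\sigma_j\phi_j'\Big),\qquad\theta=\sum_j\sigma_jh_j,$$

where $\operatorname{sign}(0)=0$. Both $u$ and $v$ are 1-Lipschitz and odd in $\sigma$.

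On each coarsest interval, the vector $(\phi_j')_j$ is uniformly distributed over $\{\pm1\}^N$. Hence $v$ vanishes at the endpoints of these intervals. We obtain

$$\|v\|_\infty\le\epsilon^{4/5},\qquad\|u\|_\infty\le C\epsilon^{1/6},\qquad\|u\|_2^2\le C\epsilon^{1/2}.$$

By symmetry,

$$\mathbb E_\sigma[\sigma_jv]=\kappa\phi_j,\qquad\kappa=\frac1N\mathbb E\Big|\sum_j\sigma_j\Big|\asymp N^{-1/2}.\tag{12}$$

*Step 4: the signs are hard to learn.* Let $P_*$ be the law of a group's data on $[0,\frac12)$ when its mean is $1/2$. The likelihood ratio for the mean $\frac12+\xi$ is

$$\mathcal L_\xi=\prod_i\{1+2(2y_i-1)\xi(r_i)\}.$$

Its homogeneous parts $\mathcal L_\xi^{(k)}$ of degree $k$ in $\xi$ are orthogonal in $L_2(P_*)$. Their squared norms are $(4m\|\xi\|_2^2)^k/k!$.

A group of type $\tau$ has density $q_{\omega^\tau}=\mathbb E_\sigma[\mathcal L_u\mathcal L_v]$, and the two factors depend on independent parts of the data. Terms of odd total degree vanish when averaged over $\sigma$. Thus (12) gives

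$$q_{\omega^\tau}=\mathbb E_\sigma\mathcal L_u+\kappa\sum_j\mathcal L^{(1)}_{\rho_j}\mathcal L^{(1)}_{\phi_j}+\mathrm{Rem}.$$

The remainder consists of terms of degree at least two in $v$, and terms of degree one in $v$ and at least three in $u$. Hence

$$\|\mathrm{Rem}\|_2\le Cm\epsilon^{8/5}+C(m\epsilon^{1/2})^{3/2}m^{1/2}\epsilon^{4/5}\le Cm^2\epsilon^{31/20}.$$

The first term of $q_{\omega^\tau}$ does not depend on $\omega$. Flipping one coordinate $\omega^\tau_{jk}$ therefore changes $q_{\omega^\tau}$ by squared norm at most

$$Cm^2\kappa^2h_j^3w_j^3+Cm^4\epsilon^{31/10}\le Cm^2\epsilon^3/N.$$

For large $Q$ we have $q_{\omega^\tau}(z)\ge(1+1/m)^{-|z|}$. The measure $(1+1/m)^{|z|}dP_*$ equals $e^{1/2}$ times the same reference law with $m+1$ in place of $m$. Repeating the calculation under that law bounds the $\chi^2$ divergence of the flip by $Cm^2\epsilon^3/N$.

Even if all types are revealed, the flip changes the law of the other groups' data $Z_{-g}$ by Kullback–Leibler divergence at most $C(Q/M)m^2\epsilon^3/N\le Cc_0$. Put $\hat\omega^\tau_{jk}=\mathbb E[\omega^\tau_{jk}\mid Z_{-g}]$. Pinsker's inequality gives

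$$\mathbb E(\hat\omega^\tau_{jk})^2\le\mathbb E|\hat\omega^\tau_{jk}|\le C\sqrt{c_0}.\tag{13}$$

*Step 5: knowing the signs improves welfare.* Let $\mathcal E$ be the event that group $g$ has no observation in $[0,2\epsilon^{1/6}]$. Its probability does not depend on the curve and tends to one. On this event, $\mathcal L_u=1$.

Define $\Theta_\tau=\mathbb E_\sigma[\theta\mathcal L_v]$, a function of the data in $[\frac14,\frac12)$. It integrates to zero under $P_*$ and is odd in $\omega^\tau$. By (12),

$$\|\Theta_\tau-\mathcal L^{(1)}_{G_\tau}\|_2\le Cm\epsilon^{8/5}=o(\epsilon),\qquad G_\tau=\kappa\sum_jh_j\phi_j.$$

Orthogonality gives $\|G_\tau\|_2^2\asymp\epsilon^2$. The fourth-moment bound for sums of random signs gives $\mathbb E_\omega\int G_\tau^4\le C\epsilon^4$. Under $\omega$ and $P_*$, the variable $Y=\mathcal L^{(1)}_{G_\tau}$ therefore has $\mathbb EY^2\asymp m\epsilon^2$ and $\mathbb EY^4\le Cm^2\epsilon^4$. Since $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}$,

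$$\mathbb E_\omega\|\Theta_\tau\|_1\ge c\sqrt m\,\epsilon.$$

Let $s_g^\sharp=\hat s_g$ outside $\mathcal E$. On $\mathcal E$, let $s_g^\sharp=-s_0(1+\mathbf 1\{\Theta_{\hat\tau}(Z_g)>0\})$. Incorrect decoding contributes zero in expectation, because the arrays $\omega^\tau$ are independent and $\Theta_\tau$ is odd. Hence

$$\mathbb E[\theta(s_g^\sharp)_-\mathbf 1_{\mathcal E}]\ge\mathbb P(\mathcal E)\,\frac{s_0}4\,\mathbb E_\omega\|\Theta_1\|_1\ge c_3\,\mathbb P(\mathcal E)\sqrt m\,\epsilon,$$

where $c_3$ does not depend on $c_0$.

For the procedure, use $0\le(\hat s_g)_-\le1$, the orthogonality of the $\phi_{jk}$, and (13):

$$\mathbb E[\theta(\hat s_g)_-\mathbf 1_{\mathcal E}]\le\frac{\mathbb P(\mathcal E)}M\sum_\tau\mathbb E\big\|\mathbb E[\Theta_\tau\mid Z_{-g}]\big\|_1\le\mathbb P(\mathcal E)\{Cc_0^{1/4}+o(1)\}\sqrt m\,\epsilon.$$

Choose $c_0$ small, and then $Q$ large. By (11), $s_g^\sharp$ improves on $\hat s_g$ in expectation by at least

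$$c\sqrt m\,\epsilon\ \ge\ c\left(\frac{M\log Q}n\right)^{1/3}.$$

Step 1 completes the proof. ∎
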